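# How Many Judgments Does Fairness Elicitation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fairness elicitation framework of Jung, Kearns, Neel, Roth, Stapleton and Wu, stakeholders judge pairs of individuals, and a learner competes with the most accurate mixture of classifiers that respects their views. We determine how many judgments this takes. Suppose that there are $e^d$ classifiers, that the benchmark satisfies every constraint exactly, and that the learner is allowed fairness loss $\varepsilon$ and excess error $\nu\ge\varepsilon$, with $d\gtrsim\log(1/\varepsilon)$. A learner that must output a mixture needs $\Theta(d/\varepsilon^2)$ judgments, even if it chooses its pairs adaptively. With one monotone transformation of the mixture's scores, $O(d/(\varepsilon^{3/2}\nu^{1/2}))$ random pairs suffice, and no learner that uses random pairs does better. With both transformed scores and chosen pairs, the answer is $\tilde\Theta(d/(\varepsilon\nu))$. We also determine the dependence on both relaxation parameters of the framework. For random pairs, an oracle-efficient algorithm attains the bounds up to logarithmic factors.

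## 1 Introduction

Jung et al. [10] proposed that fairness constraints be collected from stakeholders. A stakeholder sees two individuals and says whether one of them must be treated at least as well as the other. The answers need not come from a metric or be consistent. Every answer takes a person's time, so the number of answers is a main cost of the method. Two features of their procedure bear on this cost:

1. The pairs are drawn at random.
2. The output is a mixture of classifiers from the benchmark class.

We ask how many judgments are needed, and whether either feature wastes them.

It matters that the tolerances for fairness and for accuracy be kept apart. Fairness loss is an average over pairs, so constraints within a community that makes up one percent of the population contribute at most $10^{-4}$ to it. A designer who wants such constraints to count needs a very small fairness tolerance, and may well give up a percentage point of accuracy to get it. We show that in this regime both features affect the exponent of the cost.

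### 1.1 Results

**Our Model.** We keep the two parameters of [10]. A constrained pair may differ by $\gamma$ at no charge, and the average excess over $\gamma$, called the fairness loss, has budget $\eta$. The benchmark is the most accurate mixture over a class $\mathcal H$ that meets this budget, where $\ln|\mathcal H|\le d$. The learner must have fairness loss at most $\eta+\varepsilon$, and error at most $\nu$ above the benchmark's. It is *proper* if it always outputs a mixture over $\mathcal H$.

**Our Theoretical Results.** Write $\xi=\varepsilon+\nu\eta$ and

$$
M_{\rm prop}=\frac1{\xi(\xi+\gamma\nu)},\qquad
M_{\rm rand}=\frac1{\xi(\xi+\gamma\nu+\sqrt{\xi\nu})},\qquad
M_{\rm adapt}=\frac1{\xi(\xi+\nu)}.
$$

**Theorem 1.1.** *There are absolute constants $c_0,c_1>0$ such that the following holds for $0\le\gamma\le1/16$, $0\le\eta\le c_0$, $0<\varepsilon,\nu\le c_0$ and $d\ge c_1\ln(1/(\varepsilon\nu))$. The minimax number of judgments is*

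1. *$\Theta(dM_{\rm prop})$ for proper learners, with either random or adaptively chosen pairs;*
2. *$\Theta(dM_{\rm rand})$ for unrestricted learners with random pairs;*
3. *$\Omega(dM_{\rm adapt})$ and $O(dM_{\rm adapt}\log\frac1\varepsilon\log\frac1\nu)$ for unrestricted learners with adaptively chosen pairs.*

For $\gamma=\eta=0$ and a small fixed $\nu$, this reads:

| | Random pairs | Chosen pairs |
|---|---|---|
| Output is a mixture | $\Theta(d/\varepsilon^2)$ | $\Theta(d/\varepsilon^2)$ |
| Output is unrestricted | $\Theta(d/\varepsilon^{3/2})$ | $\tilde\Theta(d/\varepsilon)$ |

The three rates agree up to constants when $\nu\le\xi$ or when $\gamma$ is a positive constant. The upper bounds consult one random stakeholder per pair. The lower bounds hold for a panel of one, so they also apply when the whole panel answers every question.

The exponent $3/2$ arises as follows. With $m$ judgments one can enforce the constraints up to an extra margin $\delta$, leaving excess loss $O(d/(\delta m))$. Ignoring the margin costs a further $\delta$, which gives the rate $m^{-1/2}$. We show that moving every score by at most $\nu$ reduces this cost to $O(\delta^2/\nu)$, *simultaneously for all constraint sets*. This gives the rate $m^{-2/3}$. We call the transformation *rank contraction*. It uses neither labels nor judgments.

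### 1.2 Related Work

Pairwise fairness constraints go back to Dwork et al. [7]. The generalization theorem of Jung et al. [10] gives a bound of $\tilde O(d/\varepsilon^4)$ pairs. The closest other work is that of Rothblum and Yona [16], whose Rademacher argument gives $O(d/\varepsilon^2)$ when applied to the present loss. That is the best earlier bound we know, and we know of no earlier lower bound in this model. Theorem 1.1 shows that it is optimal for mixtures at $\gamma=\eta=0$, and that other predictors beat it by a polynomial factor.

Ilvento [9], Mukherjee et al. [13] and Olson et al. [14] learn a similarity metric from human answers, whereas our constraints have no structure to learn. Bechavod, Jung and Wu [3] and Bechavod [2] also dispense with a metric. They work online, with auditors who find violated pairs for the learner. Petersen et al. [15] post-process scores using a given similarity graph. Shah [18] studies the least score movement needed to satisfy a given constraint graph or a family of candidate graphs. Rank contraction sees no graph. Fair ERM is also a program with sampled constraints, for which Campi and Garatti [5] give bounds linear in the number of variables and Lauer [11] gives margin bounds.

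Several of our tools are borrowed. The online learner makes margin-triggered multiplicative updates in the style of Littlestone [12], with online-to-batch conversion [6] and importance weights [4]. Ailon, Begleiter and Ezra [1] sample pairs in inverse proportion to their rank distance for active ranking, and we use the same idea. Our generalization proof chains the sparse approximations of [10, 17], in the spirit of optimistic rates [20]. Lemma 5.2 is a version of a known fact about random $\pm1$ polytopes [8]. The new ingredients are rank contraction, its use to cancel the variance of importance weighting, and the lower bound construction.

## 2 Problem Formulation

Let $\mathcal P$ be a distribution on $\mathcal X\times\{0,1\}$. Let $\mathcal H$ be a class of binary classifiers that contains a constant classifier $h_0$, with $\ln|\mathcal H|\le d$ and $d\ge1$. To isolate the cost of judgments, we take $\mathcal X$ finite, with every point of positive mass, and we give $\mathcal P$ to the learner. For example, $\mathcal P$ may be uniform on a labeled dataset. Section 4 extends the upper bounds to unknown distributions and VC classes.

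A *predictor* is a function $g:\mathcal X\to[0,1]$ giving the probability of a positive label. Its error $\mathrm{err}(g)=\mathbb E|g(x)-y|$ is affine in $g$. We identify a mixture $D\in\Delta\mathcal H$ with the predictor $x\mapsto\mathbb E_{h\sim D}h(x)$.

### 2.1 Fairness Loss

Stakeholder $u$ holds an arbitrary set $C_u\subseteq\mathcal X^2$, and $(x,x')\in C_u$ asks that $x'$ fare at least as well as $x$. Let $w(x,x')$ be the fraction of stakeholders whose set contains $(x,x')$. Write $\partial g(x,x')=g(x)-g(x')$, and let $\mathcal P^2$ be the law of two independent individuals. The fairness loss of [10] is the convex function

$$
\Pi_\gamma(g)=\mathbb E_{\mathcal P^2}\big[w\cdot(\partial g-\gamma)_+\big].
$$

The benchmark error is $\mathrm{OPT}=\min\{\mathrm{err}(f):f\in\Delta\mathcal H,\ \Pi_\gamma(f)\le\eta\}$.

### 2.2 Judgments

In one *judgment*, a pair $(x,x')$ is shown to an independent, uniformly random stakeholder $u$, who reports which of $(x,x')$ and $(x',x)$ lie in $C_u$. Our algorithms use only the bit $W=\mathbf 1[(x,x')\in C_u]$, whose mean is $w(x,x')$. *Random* pairs are independent draws from $\mathcal P^2$. *Adaptively chosen* pairs may depend in any way on earlier answers.

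A learner *succeeds* if its output $g$ satisfies

$$
\mathrm{err}(g)\le\mathrm{OPT}+\nu\qquad\text{and}\qquad\Pi_\gamma(g)\le\eta+\varepsilon.
$$

The minimax number of judgments is the least $m$ for which some learner, using at most $m$ judgments, succeeds with probability at least $2/3$ on every instance. Unless stated otherwise, $\gamma,\eta\in[0,1]$ and $\varepsilon,\nu,\beta\in(0,1/2]$, where $\beta$ denotes a failure probability.

## 3 Learning from Few Judgments

This section proves the upper bounds of Theorem 1.1.

**Theorem 3.1.** *Let $d'=d+\ln(1/(\nu\beta))$. Success probability $1-\beta$ is achieved by*

1. *a proper learner with $O(d'M_{\rm prop})$ random pairs;*
2. *a learner with $O(d'M_{\rm rand})$ random pairs;*
3. *a learner with $O(d'M_{\rm adapt}\log\frac1\varepsilon\log\frac1\nu)$ adaptively chosen pairs.*

### 3.1 Outline of the Solution

Fix $a=\nu/4$ and $\theta=\xi/16$. Mixing in the constant classifier with weight $a$ moves each score by at most $a$, and gives

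$$
\Pi_\gamma\big((1-a)g+ah_0\big)=(1-a)\,\Pi_{\gamma/(1-a)}(g)\le(1-a)\,\Pi_{\gamma+a\gamma}(g).\tag{1}
$$

Every algorithm below ends with this step. Since $(1-a)(\eta+4\theta)\le\eta+\varepsilon$, it is enough to find $g$ with

$$
\mathrm{err}(g)\le\mathrm{OPT}+3a\qquad\text{and}\qquad\Pi_\gamma(g)\le\eta+4\theta.\tag{2}
$$

We first show how to remove a margin. We then give a no-regret procedure that enforces the constraints up to a margin at a prescribed error level. Finally we choose the pairs and search over the level.

### 3.2 Rank Contraction

For a predictor $f$, let $E_f=\{(x,x'):f(x)\ge f(x')\}$. On $E_f$ define the *rank distance*

$$
\rho_f(x,x')=\Pr_{z\sim\mathcal P}\big[f(x')\le f(z)\le f(x)\big].
$$

Few pairs are close in rank. For every $t\ge0$,

$$
\mathcal P^2\big(E_f\cap\{\rho_f\le t\}\big)\le t.\tag{3}
$$

To see this, fix $x$, and let $x_0'$ have the lowest score among the $x'$ for which $(x,x')$ lies in this set. All such $x'$ have scores in $[f(x_0'),f(x)]$, so their mass is at most $\rho_f(x,x_0')\le t$.

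**Lemma 3.2 (Rank contraction).** *From $f$ and $\mathcal P$ one can compute in polynomial time a nondecreasing $1$-Lipschitz map $\phi:[0,1]\to[0,1]$ such that $f^\flat=\phi\circ f$ satisfies $\|f^\flat-f\|_\infty\le2a$ and*

$$
(\partial f^\flat-\gamma)_+\le\mathbf 1_{E_f}\cdot(\partial f-\gamma-a\rho_f)_+.\tag{4}
$$

*Consequently, for every panel and every $\delta\ge0$,*

$$
\Pi_\gamma(f^\flat)\le\Pi_{\gamma+\delta}(f)+\frac{\delta^2}{2a}.\tag{5}
$$

*Proof.* Let $\mathcal V=f(\mathcal X)\cup\{0,1\}$. Give each closed interval $I$ with endpoints in $\mathcal V$ the price

$$
c(I)=\big(|I|-a\Pr_z[f(z)\in I]\big)_+.
$$

For $s\in\mathcal V$, let $\phi(s)$ be the least total price of a family of such intervals that covers $[0,s]$. This weighted interval cover problem is solved by dynamic programming. Extend $\phi$ to $[0,1]$ by linear interpolation.

For $t\le s$ in $\mathcal V$, a cover of $[0,s]$ also covers $[0,t]$, and adding $[t,s]$ to a cover of $[0,t]$ gives a cover of $[0,s]$. Hence

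$$
0\le\phi(s)-\phi(t)\le c([t,s])\le s-t.
$$

Together with $\phi(0)=0$, this gives monotonicity, the Lipschitz bound, $\phi(s)\le s$, and (4).

Among three intervals with a common point, one lies in the union of the other two. So some cheapest cover contains each point at most twice. Its lengths sum to at least $s$ and its probabilities sum to at most $2$. Thus $\phi(s)\ge s-2a$.

Finally, $(\partial f-\gamma-a\rho_f)_+\le(\partial f-\gamma-\delta)_++(\delta-a\rho_f)_+$. By (3),

$$
\mathbb E\big[\mathbf 1_{E_f}(\delta-a\rho_f)_+\big]=\int_0^\delta\mathcal P^2\big(E_f\cap\{a\rho_f\le t\}\big)\,dt\le\frac{\delta^2}{2a}.
$$

Since $w\le1$, this proves (5). ∎

Define the margins $\delta_{\rm prop}=\max\{\theta,a\gamma\}$ and $\delta_{\rm rand}=\max\{\theta,a\gamma,\sqrt{a\theta}\}$. Both are at most $1/8$.

**Lemma 3.3 (Repair).** *Let $\delta\in\{\delta_{\rm prop},\delta_{\rm rand}\}$. Given $f\in\Delta\mathcal H$, one can compute without judgments a predictor $g$ with $\|g-f\|_\infty\le2a$ and $\Pi_\gamma(g)\le\Pi_{\gamma+\delta}(f)+\theta$. For $\delta=\delta_{\rm prop}$, the predictor $g$ is a mixture.*

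*Proof.* If $\delta=\theta$, take $g=f$. If $\delta=a\gamma$, use (1). Otherwise $\delta=\sqrt{a\theta}$, and we take $g=f^\flat$ and use (5). ∎

### 3.3 The Learner's No-regret Updates

> **Algorithm 1: Elicitation at error level $e$**
>
> **Input:** a level $e\ge\min_h\mathrm{err}(h)$, a step size $\mu$, a horizon $T$.
>
> For $t=1,\dots,T$:
>
> 1. Let $D_t$ minimize $\mu\sum_{s<t}\ell_s(D)+\sum_hD(h)\ln D(h)$ over the mixtures of error at most $e$. Let $f_t$ be its predictor.
> 2. Choose a distribution $Q_t$ on pairs that is positive on $E_{f_t}$. On that set put $\omega_t=\mathcal P^2/Q_t$.
> 3. Draw a pair $p_t\sim Q_t$ and obtain its judgment $W_t$.
> 4. Let $V_t=\{p\in E_{f_t}:\partial f_t(p)>\gamma+6\mu\omega_t(p)\}$. Set $Z_t=W_t\,\omega_t(p_t)$ if $p_t\in V_t$, and $Z_t=0$ otherwise.
> 5. Define the linear loss $\ell_t(D)=Z_t\,\mathbb E_{h\sim D}[\partial h(p_t)]$.

The margin granted to a pair is proportional to its importance weight, so pairs that are shown more often are held to a tighter margin.

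**Lemma 3.4.** *If $e\ge\mathrm{OPT}$, then with probability at least $1-\beta$,*

$$
\frac1T\sum_{t=1}^T\mathbb E_{\mathcal P^2}\Big[w\,\mathbf 1_{E_{f_t}}(\partial f_t-\gamma-6\mu\omega_t)_+\Big]\le\eta+\frac{d+\ln(1/\beta)}{\mu T}.
$$

*Proof.* Let $D^*$ be a benchmark mixture, with predictor $f^*$. It is feasible in Step 1. Negative entropy is $1$-strongly convex for the $\ell_1$ norm and has range at most $d$, and $\max_h|\ell_t(h)|\le Z_t$. The regret bound for follow-the-regularized-leader [19, Theorem 2.11] therefore gives

$$
\sum_t\big(\ell_t(D_t)-\ell_t(D^*)\big)\le\frac d\mu+\mu\sum_tZ_t^2.
$$

Put $Y_t=\ell_t(D_t)-\ell_t(D^*)-\mu Z_t^2$, so that $\sum_tY_t\le d/\mu$.

The definition of $V_t$ forces $\mu Z_t\le1/6$. Hence $|Y_t|\le\frac{13}6Z_t$, which gives $|\mu Y_t|\le1$ and $Y_t^2\le5Z_t^2$. Let $\mathbb E_t$ denote expectation given the first $t-1$ rounds. Since $e^{-y}\le1-y+y^2$ on $[-1,1]$,

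$$
\mathbb E_t\exp(-\mu Y_t)\le\exp\big(-\mu\mathbb E_tY_t+5\mu^2\mathbb E_tZ_t^2\big).
$$

Apply Markov's inequality to the resulting supermartingale. With probability at least $1-\beta$,

$$
\sum_t\big(\mathbb E_tY_t-5\mu\mathbb E_tZ_t^2\big)\le\sum_tY_t+\frac{\ln(1/\beta)}\mu\le\frac{d+\ln(1/\beta)}\mu.
$$

After a change of measure from $Q_t$ to $\mathcal P^2$, the $t$-th term on the left equals

$$
\mathbb E_{\mathcal P^2}\big[w\mathbf 1_{V_t}(\partial f_t-\gamma-6\mu\omega_t)\big]-\mathbb E_{\mathcal P^2}\big[w\mathbf 1_{V_t}(\partial f^*-\gamma)\big].
$$

The first expectation is the $t$-th term in the lemma. The second is at most $\Pi_\gamma(f^*)\le\eta$. ∎

### 3.4 Choosing the Pairs and the Error Level

*Proof of Theorem 3.1.* Let $\beta'=a\beta/4$ and $T=\lceil(d+\ln(1/\beta'))/(\mu\theta)\rceil$. For each level $e$ we build a candidate $g_e$ with two properties. It always has $\mathrm{err}(g_e)\le e+2a$. If $e\ge\mathrm{OPT}$, it has $\Pi_\gamma(g_e)\le\eta+2\theta$ with probability at least $1-\beta'$.

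*Random pairs.* Let $\delta$ be $\delta_{\rm prop}$ or $\delta_{\rm rand}$, and take $Q_t=\mathcal P^2$ and $\mu=\delta/6$. On the event of Lemma 3.4, convexity shows that $\bar f=\frac1T\sum_tf_t$ has $\Pi_{\gamma+\delta}(\bar f)\le\eta+\theta$. Let $g_e$ be its repair from Lemma 3.3. Here $T$ is $O(d'M_{\rm prop})$ or $O(d'M_{\rm rand})$, respectively.

*Chosen pairs.* If $\nu<\xi$, random pairs already give the claimed bound. Otherwise take

$$
Q_t\ \propto\ \frac{\mathbf 1_{E_{f_t}}}{\max\{\rho_{f_t},\theta\}}\cdot\mathcal P^2.
$$

By (3), the normalizing constant is at most

$$
\Lambda:=\int_0^{1/\theta}\min\{1,1/y\}\,dy=1+\ln(1/\theta).
$$

With $\mu=a/(6\Lambda)$ we get $6\mu\omega_t\le a\rho_{f_t}+\theta$. Up to $\theta$, then, the margin granted to each pair is at most what rank contraction removes from that pair. By (4),

$$
\Pi_\gamma(f_t^\flat)\le\mathbb E_{\mathcal P^2}\big[w\mathbf 1_{E_{f_t}}(\partial f_t-\gamma-6\mu\omega_t)_+\big]+\theta.
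$$

Lemma 3.4 and convexity show that $g_e=\frac1T\sum_tf_t^\flat$ has both properties. Here $T=O(d'M_{\rm adapt}\log\frac1\varepsilon)$.

*The level.* Consider $e_k=\min_h\mathrm{err}(h)+ka$ for $0\le k\le\lceil1/a\rceil$. Test a candidate on a separate sample of

$$
m'=O\big((\eta+\theta)\theta^{-2}\ln(1/\beta')\big)
$$

random pairs, and accept it if the average of $W(\partial g_e-\gamma)_+$ is at most $\eta+3\theta$. By the multiplicative Chernoff bounds, except with probability $\beta'$, the test accepts a loss of at most $\eta+2\theta$ and rejects a loss above $\eta+4\theta$. Since $(\eta+\xi)(\xi+\nu)\le4\xi$, we have $m'=O(d'M_{\rm adapt})$. This is within all three budgets, because $M_{\rm adapt}\le2M_{\rm rand}\le2M_{\rm prop}$.

There are at most $2/a$ levels, so with probability at least $1-\beta$ no construction or test fails. Every tested level $e_k\ge\mathrm{OPT}$ is then accepted. Binary search finds an accepted $k$ such that $k=0$ or $k-1$ is rejected. Hence $e_k\le\mathrm{OPT}+a$, and $g_{e_k}$ satisfies (2).

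With random pairs, all levels share the same $T+m'$ judgments. With chosen pairs, each of the $O(\log\frac1\nu)$ visited levels uses new ones. ∎

## 4 Generalization

Algorithm 1 keeps a weight for every classifier. For random pairs it can be replaced by the Fair ERM algorithm of [10], which uses only a cost-sensitive classification oracle. This requires a counterpart of Lemma 3.4 that holds for all mixtures at once. For $m$ judged random pairs, write $\hat\Pi_\gamma(f)=\frac1m\sum_tW_t(\partial f(p_t)-\gamma)_+$. The proofs for this section are in Appendix A.

**Theorem 4.1.** *Let $|\mathcal X|\le n$, $\gamma\ge0$, $0<\delta\le1$ and $J=\lceil\log_2(5/\delta)\rceil$. With probability at least $1-\beta$, every $f\in\Delta\mathcal H$ satisfies*

$$
\Pi_{\gamma+\delta}(f)\le\hat\Pi_\gamma(f)+\frac{180J^2\big(6d\ln(4n)+\ln(2/\beta)\big)}{\delta m}.
$$

Combining this with (5) and optimizing $\delta$ gives

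$$
\Pi_\gamma(f^\flat)\le\hat\Pi_\gamma(f)+\tilde O\big(\nu^{-1/3}(d/m)^{2/3}\big)
$$

for every mixture, however it was trained.

**Corollary 4.2.** *Let $\mathcal P$ be uniform on $n$ labeled examples. Fair ERM with slightly relaxed parameters, followed by Lemma 3.3 and the mixing step (1), is oracle-efficient. It succeeds with probability at least $1-\beta$ using*

$$
O\big((d\log(2n)+\log\tfrac1\beta)\,M_{\rm rand}\log^2\tfrac1\varepsilon\big)
$$

*random pairs. The proper version has the same guarantee with $M_{\rm prop}$.*

Knowledge of $\mathcal P$ can be replaced by a labeled sample $S$, with pairs taken from $S\times S$ as in [10].

**Proposition 4.3.** *Let $\mathcal H$ have VC dimension $d$, let $\mathcal P$ be unknown on an arbitrary domain, and let $\kappa=\min\{\varepsilon,\nu\}/4$. Given $n=O((d+1/\kappa)/\kappa^2)$ labeled examples, the bounds of Theorem 3.1 and Corollary 4.2 hold for constant $\beta$, with $d$ replaced by $O(d\log(1/\kappa))$.*

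## 5 Lower Bounds

**Theorem 5.1.** *Under the hypotheses of Theorem 1.1, even with a single stakeholder, every learner needs $\Omega(dM_{\rm adapt})$ judgments. Every learner that uses random pairs needs $\Omega(dM_{\rm rand})$, and every proper learner needs $\Omega(dM_{\rm prop})$.*

All three bounds come from one construction. Accuracy forces the scores to rise along a ladder of anchor groups. Between consecutive anchors lie many small groups, each tied to one of the two anchors by a hidden bit. Wherever the scores rise by more than the constraints allow for free, the learner pays for the bits it has not seen.

### 5.1 The Ladder

The following lemma, proved in Appendix B, lets mixtures encode about $d/\delta^2$ bits at scale $\delta$.

**Lemma 5.2.** *For $0<\delta\le1/16$ and $c\in[1/4,3/4]^N$, there is a set $B\subseteq\{0,1\}^N$ whose convex hull contains $c+[-\delta/2,\delta/2]^N$ and which satisfies $\ln|B|\le256\delta^2N+O(\ln(N/\delta))$.*

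Fix an integer $K\ge2$ and reals $\delta,\lambda>0$ with

$$
\varepsilon\le\delta\le\tfrac1{16},\qquad\Gamma:=K(2\gamma+\delta)\le\tfrac12,\qquad6K\lambda\le1.\tag{6}
$$

Let $n_0=\lceil d/(1024K\delta^2)\rceil$, $N=Kn_0$ and $R=\lceil2N/\varepsilon^2\rceil$. We may assume $d\ge1024$. Since $K\delta\le1/2$, we have $n_0\ge4K$ and

$$
\frac d{1024\delta^2}\le N\le\frac d{512\delta^2}.
$$

**Population.** Each of the following types consists of $R$ equally likely individuals.

| Type | Mass of each | Label |
|---|---|---|
| $\top$ and the anchor $A_K$ | $1/6$ | $1$ |
| $\bot$ and the anchor $A_0$ | $1/6$ | $0$ |
| anchors $A_1,\dots,A_{K-1}$ | $1/(6(K-1))$ | fair coin |
| hidden types $i\in[N]$ | $1/(6N)$ | fair coin |

Divide the hidden types into *rungs* $1,\dots,K$ of size $n_0$. When a predictor $g$ is evaluated at a type, we mean its average over that type. Define

$$
s=1-g(\top)+g(\bot)\ge0,\qquad v=g(A_K)-g(A_0).
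$$

Then $\mathrm{err}(g)=\frac12-\frac16(1-s+v)$.

**Class.** For $\sigma\in\{0,1\}^N$, let $f_\sigma$ be constant on types, with $f_\sigma(\top)=1$, $f_\sigma(\bot)=0$, and

$$
f_\sigma(A_j)=\tfrac14+j(2\gamma+\delta),\qquad f_\sigma(i)=f_\sigma(A_{j-1})+\gamma+\sigma_i\delta\quad\text{for $i$ in rung $j$}.
$$

The values at the anchors do not depend on $\sigma$. Take $B$ from Lemma 5.2 with $c_i=f_\sigma(A_{j-1})+\gamma+\delta/2$. The class $\mathcal H$ consists of the constant $0$ and all $h$ such that:

- $h=1$ on $\top$ and $h=0$ on $\bot$;
- $h$ is constant on each hidden type, and these values form a member of $B$;
- for some $\tau\in[0,1)$ and all $j,r$, the $r$-th individual of $A_j$ gets label $1$ exactly when the fractional part of $\tau+r/R$ is below $f_\sigma(A_j)$.

Taking $\tau$ uniform and mixing independently over $B$ shows that every $f_\sigma$ lies in $\Delta\mathcal H$. Each nonconstant $h$ has $|h(A_j)-f_\sigma(A_j)|\le1/R$. There are at most $2(K+1)R$ patterns on the anchors, so $\ln|\mathcal H|\le d/2+O(\ln(d/\varepsilon))\le d$ when $c_1$ is large. Neither $\mathcal P$ nor $\mathcal H$ depends on $\sigma$.

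**Stakeholder.** Draw $\sigma$ uniformly. For $i$ in rung $j$, consider the ordered pairs of individuals of types $(i,A_{j-1})$ and $(A_j,i)$. Mark each such pair *live* independently with probability $\lambda/\mathcal P(A)$, where $A$ is its anchor. This is at most $1$ by (6). With $\eta'=(\eta-\varepsilon)_+$, the constraint set $C$ consists of:

- the live pairs of types $(i,A_{j-1})$, when $\sigma_i=0$;
- the live pairs of types $(A_j,i)$, when $\sigma_i=1$;
- each pair of types $(\top,\bot)$, independently with probability $36\eta'/(1-\gamma)$.

On constraints of the first two kinds $\partial f_\sigma=\gamma$, so $f_\sigma$ incurs no loss there.

### 5.2 The Cost of Unseen Bits

**Lemma 5.3.** *Suppose that a learner uses $m\le N/(240\lambda)$ judgments, and that either its pairs are random or $K=2$. With probability at least $0.44$ over $C$ and the run, $\Pi_\gamma(f_\sigma)\le\eta$ and the output $g$ satisfies*

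$$
\Pi_\gamma(g)\ge\eta-2\varepsilon-2\eta s+\frac\lambda{24K}(v-2K\gamma).\tag{7}
$$

*Proof.* **Step 1: replacing $C$ by its mean.** Let $\bar\Pi$ be the fairness loss with weights $\Pr[(x,x')\in C\mid\sigma]$. For any predictor,

$$
(\partial g(x,x')-\gamma)_+=\int_0^1\mathbf 1[g(x)>t+\gamma]\,\mathbf 1[g(x')\le t]\,dt.
$$

So $\sup_g|\Pi_\gamma(g)-\bar\Pi(g)|$ is at most the largest deviation of $\mathcal P^2(C\cap(U\times U'))$ from its mean given $\sigma$, over $U,U'\subseteq\mathcal X$.

There are at most $4^{2NR}$ such rectangles, and the squared masses of all pairs sum to at most $R^{-2}$. By Hoeffding's inequality, the supremum exceeds $\varepsilon$ with probability at most $2\cdot4^{2NR}e^{-2\varepsilon^2R^2}\le0.01$. Outside this event $\Pi_\gamma(f_\sigma)\le\eta$, because the loss is $0$ if $\eta'=0$ and is at most $\eta'+\varepsilon=\eta$ otherwise.

For $i$ in rung $j$, put

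$$
L_i^0=(g(i)-g(A_{j-1})-\gamma)_+,\qquad L_i^1=(g(A_j)-g(i)-\gamma)_+.
$$

Jensen's inequality within each pair of types gives

$$
\bar\Pi(g)\ge\frac{\eta'(1-s-\gamma)}{1-\gamma}+\frac\lambda{6N}\sum_iL_i^{\sigma_i}\ge\eta-\varepsilon-2\eta s+\frac\lambda{6N}\sum_iL_i^{\sigma_i}.\tag{8}
$$

**Step 2: few bits are seen.** Call $i$ *seen* if a live pair involving type $i$ is shown, in either order. We claim that with probability at least $0.9$, every rung has at least $n_0/2$ unseen types. Note that the mark of a pair not yet shown in either order is independent of the past.

If $K=2$, every anchor has mass $1/6$, so each new pair is live with conditional probability at most $6\lambda$. The expected number of seen types is at most $6\lambda m\le N/40$. Since $n_0/2=N/4$, Markov's inequality proves the claim.

If the pairs are random, each draw is a new live pair of a given rung with conditional probability at most $n_0\cdot4\lambda/(6N)=2\lambda/(3K)$. The number of seen types in that rung is therefore dominated by a binomial variable of mean at most $n_0/360$. By Chebyshev's inequality it reaches $n_0/2$ with probability at most $1/(40n_0)$. A union bound over the $K\le n_0$ rungs proves the claim.

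**Step 3: the unseen bits.** Condition on the learner's coins, any random pairs, all the marks, and the constraints of types $(\top,\bot)$. The run is now a decision tree in $\sigma$ that reads exactly the seen bits. Given its leaf, $g$ is fixed and the unseen bits are uniform. Flipping all of them preserves their law, so with conditional probability at least $1/2$,

$$
\sum_{i\text{ unseen}}L_i^{\sigma_i}\ge\frac12\sum_{i\text{ unseen}}(L_i^0+L_i^1).
$$

In rung $j$ we have $L_i^0+L_i^1\ge(g(A_j)-g(A_{j-1})-2\gamma)_+$. On the event of Step 2, the right side above is thus at least $\frac{n_0}4(v-2K\gamma)$. Substituting in (8) and using Step 1 gives (7), with probability at least $0.9/2-0.01=0.44$. ∎

### 5.3 Choosing the Parameters

*Proof of Theorem 5.1.* We may assume $\nu\ge1152\xi$. Indeed, replacing $\nu$ by $\max\{\nu,2304\xi\}$ only makes the task easier. For $\eta\le1/2304$ it at most doubles $\xi$. If it changes $\nu$, then all three rates are $\Theta(\xi^{-2})$ both before and after. By taking $c_0$ small, we keep the new $\nu$ and $\xi$ below any fixed constant.

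On the event of Lemma 5.3, success requires $\mathrm{err}(g)\le\mathrm{err}(f_\sigma)+\nu$, that is,

$$
v\ge\Gamma+s-6\nu.\tag{9}
$$

We choose parameters for which (7) and (9) imply $\Pi_\gamma(g)>\eta+\varepsilon$. A learner with at most $N/(240\lambda)$ judgments then fails with probability at least $0.44$ for some fixed $C$.

*Unrestricted learners.* Let

$$
K^*=\Big\lfloor\min\Big\{\frac1{8\gamma},\sqrt{\frac\nu{288\xi}}\Big\}\Big\rfloor\ge2,
$$

where $1/0=\infty$. For $2\le K\le K^*$, the choices $\delta=12\nu/K$ and $\lambda=48K\xi/\nu$ satisfy (6). By (9), $v-2K\gamma\ge6\nu+s$. Since $\xi/\nu\ge\eta$, inequality (7) gives

$$
\Pi_\gamma(g)\ge\eta-2\varepsilon-2\eta s+\frac{2\xi}\nu(6\nu+s)\ge\eta-2\varepsilon+12\xi>\eta+\varepsilon.
$$

The resulting bound is $N/(240\lambda)=\Omega(dK/(\nu\xi))$. Taking $K=2$ gives $\Omega(dM_{\rm adapt})$ for chosen pairs. Taking $K=K^*$ gives $\Omega(dM_{\rm rand})$ for random pairs.

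*Proper learners.* Take $K=2$, $\delta=10^4(\xi+\gamma\nu)$ and $\lambda=720\xi/\delta$, which satisfy (6). For a mixture $g$, the number $s$ is the weight on the constant classifier. Hence

$$
|v-(1-s)\Gamma|\le2/R\le\varepsilon.
$$

With (9), this gives $s\le6\nu+\varepsilon\le7\nu$. It follows that

$$
v-4\gamma\ge2\delta-7\nu(4\gamma+2\delta)-\varepsilon\ge\delta.
$$

Now (7) yields $\Pi_\gamma(g)\ge\eta-2\varepsilon-14\eta\nu+15\xi>\eta+\varepsilon$. The bound is $N/(240\lambda)=\Omega(d/(\delta\xi))=\Omega(dM_{\rm prop})$. It holds for chosen pairs because $K=2$. ∎

Theorems 3.1 and 5.1 together prove Theorem 1.1.

We leave three questions open. We do not know whether the logarithmic factors for chosen pairs can be removed, or whether an oracle-efficient algorithm attains that rate. We also have not determined the rate for a questionnaire that is designed in advance and then left unchanged.

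## A Omitted Details in Section 4

### A.1 Proof of Theorem 4.1

For $0\le j\le J$, let $t_j=2^{-j}$ and $k_j=\lceil2\ln(4n)/t_j^2\rceil$. Let $\mathcal N_j$ be the set of uniform averages of $k_j$ classifiers, so that $\ln|\mathcal N_j|\le k_jd$. Given $f\in\Delta\mathcal H$, sample $k_j$ classifiers from it. Hoeffding's inequality and a union bound over $\mathcal X$ show that some $f_j\in\mathcal N_j$ has $\|f_j-f\|_\infty\le t_j/2$.

Put $y=\partial f-\gamma$ and $\psi_j=(\partial f_j-\gamma-3t_j)_+$. Then

$$
(y-4t_j)_+\le\psi_j\le(y-2t_j)_+.
$$

It follows that $\psi_0=0$ and that the increments $u_j=\psi_j-\psi_{j-1}$ take values in $[0,6t_j]$. Write $t=t_J$ and $G=\mathbb E[w\min\{\psi_J,t\}]$. Since

$$
u_j\le\min\{\psi_J,6t_j\}\le\frac{6t_j}t\min\{\psi_J,t\},
$$

we have $\mathbb E[wu_j]\le6t_jG/t$.

We use the lower-tail Chernoff bound: the average of $m$ i.i.d. variables in $[0,b]$ with mean $q$ falls below $q-\sqrt{2bqz/m}$ with probability at most $e^{-z}$. Apply it to $Wu_j$ with $z_j=2k_jd+\ln(2^j/\beta)$, for each $j\ge1$ and each member of $\mathcal N_j\times\mathcal N_{j-1}$ whose increment takes values in $[0,6t_j]$. The total failure probability is at most $\beta$. Also $t_j^2z_j\le L$, where $L=6d\ln(4n)+\ln(2/\beta)$.

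Outside the failure event, summing over $j$ gives, for every $f$,

$$
\mathbb E[w\psi_J]-\frac1m\sum_{k=1}^mW_k\psi_J(p_k)\le J\sqrt{\frac{72GL}{tm}}\le G+\frac{18J^2L}{tm}.
$$

The empirical average is at most $\hat\Pi_\gamma(f)$, while

$$
\mathbb E[w\psi_J]-G=\mathbb E[w(\psi_J-t)_+]\ge\Pi_{\gamma+5t}(f).
$$

The theorem follows from $\delta/10\le t\le\delta/5$. ∎

### A.2 Proof of Corollary 4.2

Let $\delta$ be $\delta_{\rm rand}$ or $\delta_{\rm prop}$, put $b=\delta/2$, and let $f^*$ be a benchmark. Pointwise, $(\partial f^*-\gamma-b)_+\le(1-b)(\partial f^*-\gamma)_+$. So $X=W(\partial f^*-\gamma-b)_+\in[0,1]$ has mean at most $(1-b)\eta$, and

$$
\mathbb Ee^{bX}\le\exp\big((b+b^2)\mathbb EX\big)\le e^{b\eta}.
$$

Hence $\hat\Pi_{\gamma+b}(f^*)\le\eta+\ln(2/\beta)/(bm)\le\eta+\theta/2$ with probability at least $1-\beta/2$, for the stated $m$.

Theorem 3.1 of [10] concerns weights $\hat w_p\in[0,1]$ on a set $A$ of pairs. For any $\zeta>0$, it minimizes error over $\Delta\mathcal H$ subject to a budget on $\frac1{|A|}\sum_{p\in A}\hat w_p(\partial f(p)-\gamma)_+$, to additive tolerance $\zeta$ in both objective and constraint. It makes $O(\zeta^{-4}\log(2n))$ oracle calls.

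Apply it with $\gamma+b$ in place of $\gamma$, with $A$ the set of distinct pairs shown, and with $\hat w_p=\frac1m\sum_{t:p_t=p}W_t$. Use the budget $(\eta+\theta/2)/|A|$ and the tolerance $\zeta=\min\{a,\theta/2\}/|A|$. We obtain $f$ with

$$
\mathrm{err}(f)\le\mathrm{OPT}+a\qquad\text{and}\qquad\hat\Pi_{\gamma+b}(f)\le\eta+\theta.
$$

Theorem 4.1, applied with parameters $(\gamma+b,b,\beta/2)$, gives $\Pi_{\gamma+\delta}(f)\le\eta+2\theta$ for the stated $m$. Lemma 3.3 then gives (2). ∎

### A.3 Proof of Proposition 4.3

We make the usual measurability assumptions. Every output of our algorithms is defined on the whole domain, and lies in

$$
\mathcal G=\mathrm{conv}\{\phi\circ f:\ f\in\Delta\mathcal H,\ \phi:[0,1]\to[0,1]\text{ is 1-Lipschitz}\}.
$$

We use standard facts about the Rademacher complexity $\mathfrak R_k$ on $k$ points. For $\mathcal H$ it is $O(\sqrt{d/k})$. It does not increase under convex hulls or under composition with a fixed $1$-Lipschitz map. For a union of $q$ classes with values in $[0,1]$, it exceeds the largest individual complexity by $O(\sqrt{\ln q/k})$. The maps $\phi$ have a uniform $\zeta$-net of size $e^{O(1/\zeta)}$. Taking $\zeta=k^{-1/3}$ gives

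$$
\mathfrak R_k(\mathcal G)=O\big(\sqrt{d/k}+k^{-1/3}\big).
$$

The fairness loss on $S\times S$ is within $1/n$ of the loss on pairs of distinct indices. The latter is an average, over matchings, of averages over $\lfloor n/2\rfloor$ independent pairs. By Jensen's inequality, symmetrization and the contraction principle, the expected uniform deviation of the fairness loss over $\mathcal G$ is $O(\mathfrak R_{\lfloor n/2\rfloor}(\mathcal G)+1/n)$. The same bound holds for error. For the stated $n$, Markov's inequality makes both deviations at most $\kappa$ with any desired constant probability.

Run the algorithm on the uniform distribution over $S$, with budget $\min\{1,\eta+\kappa\}$ and tolerances $\varepsilon/2$ and $\nu/2$. Every mixture that meets the population budget meets this empirical budget. So the output has population fairness loss at most $\eta+\varepsilon/2+2\kappa\le\eta+\varepsilon$, and error at most $\mathrm{OPT}+\nu/2+2\kappa\le\mathrm{OPT}+\nu$.

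The new parameters increase each rate by at most a constant factor. By Sauer's lemma, the restriction of $\mathcal H$ to $S$ has log-cardinality at most $d\ln(en/d)=O(d\log(1/\kappa))$. ∎

## B Omitted Details in Section 5

*Proof of Lemma 5.2.* Let $b=16\delta\le1$ and fix $\sigma\in\{\pm1\}^N$. For $z$ uniform on $\{\pm1\}^N$, the weight $r(z)=\prod_i(1+b\sigma_iz_i)\ge0$ satisfies

$$
\mathbb E\,r(z)=1,\qquad\mathbb E[r(z)z]=b\sigma,\qquad\mathbb E\,r(z)^2\le e^{b^2N}.
$$

Draw a batch $z^1,\dots,z^q$ with $q=\lceil16Ne^{b^2N}/b^2\rceil$, and let $y=\frac1q\sum_kr(z^k)z^k$. Then $\mathbb E\|y-b\sigma\|_2^2\le b^2/16$. By Markov's inequality, with probability at least $1/2$ we have both $\|y-b\sigma\|_2\le b/2$ and $\frac1q\sum_kr(z^k)\le4$. In that case $y/4$ lies in the convex hull of the vectors $\pm z^k$, and $\sigma_iy_i/4\ge2\delta$ for every $i$.

Draw $N+1$ independent batches. By a union bound, with positive probability their joint symmetric hull contains such a point for every $\sigma$. The support function of this hull is then at least $2\delta\|\cdot\|_1$, so the hull contains $[-2\delta,2\delta]^N$.

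The map $z\mapsto(1+z)/2$ now gives at most $2(N+1)q$ binary vectors whose hull contains $[\frac12-\delta,\frac12+\delta]^N$. Add the at most $N+1$ indicator vectors of the superlevel sets of $2c-\frac12\in[0,1]^N$. Their hull contains $2c-\frac12$. Averaging this point with the points of the cube gives $c+[-\delta/2,\delta/2]^N$. The size bound follows from $b^2=256\delta^2$. ∎
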